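# Active Testing of Two Gaussian Classes: a Short Proof by Adding Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Gribonval characterized the linear features selected by greedy maximization of the mutual entropy in a mixture of two Gaussian classes. With equal covariances they come from a matching pursuit. With equal means they are eigenvectors of $\Sigma_0^{-1}\Sigma_1$, taken in an order that may depend on the signal. We derive both results from one application of Jensen's inequality, which shows that a noisy copy of a feature is strictly less informative than the feature. No entropy is computed or differentiated. The argument also describes all the optimal sequences when there are ties, and it applies to any strictly concave measure of uncertainty.**

*Keywords*— **active testing, mutual entropy, Gaussian mixture, comparison of experiments, discriminant analysis.**

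## I. Introduction

When measurements are costly, one wants to recognize the class of a signal from as few of them as possible. *Active testing* does this by letting the values already observed decide what is measured next. Explicit descriptions of such strategies are known for a few models, such as road tracking [GJ96] and the selection of Gaussian coordinates with the Hellinger criterion [Li99].

For two Gaussian classes, the *passive* choice of linear features by simultaneous diagonalization of the covariances is classical [Kul52], [KS67]; see [CK24] for a recent account. These works use divergences with a closed form. The mutual entropy between a feature and the class has none, and adaptive methods often replace it by a second-order criterion [DYCS12], [ERC26].

Gribonval [Gri00] analyzed the exact criterion, first for equal covariances and then, in his main theorem, for equal means. His proof differentiates the entropy of a mixture under the integral sign, once in the mean and once in the variance, and finds the sign of each derivative by integration by parts. It then computes conditional moments with two oblique projectors and solves a Lagrange multiplier equation. He returned to the subject in [Gri05], whose full text we have not consulted; our comparisons refer to [Gri00].

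We keep his reduction to one dimension and his induction on the observed subspace, but remove the computations. The substitution
$$Z\longmapsto tZ+\sqrt{1-t^2}\,W,$$
with $W$ an independent standard Gaussian variable, replaces both differentiations. An independence argument replaces the conditional moments. The optimization reduces to the fact that a weighted mean lies between its extreme terms.

These tools are not new. Comparing experiments by randomization goes back to Blackwell [Bla51], and its link with concave uncertainty functions is developed by DeGroot [DeG62]. Normal experiments are compared in this sense in [HT74] and [GD79]. The monotonicity of general divergences between Gaussian laws was noted by Ali and Silvey [AS66], and Nielsen and Okamura [NO22] prove a strict version for location families by differentiation. Our contribution is the short route from these ideas to Gribonval's theorems. None of the results just cited is assumed.

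Section II fixes the notation and Section III states the results. Section IV gives an example where the order of the features depends on the signal. The appendix contains all the proofs.

## II. Sequential Selection of Features

Let $Y\in\{0,1\}$ be the class, with $p_0=\mathcal P(Y=0)$. We take $0<p_0<1$, since otherwise there is nothing to learn. Given $Y=y$, the signal $X\in\mathbb R^N$ has law $\mathcal N(\mu_y,\Sigma_y)$, with $\Sigma_y$ positive definite. We write $X_g=\langle X,g\rangle$ and
$$\langle g,h\rangle_y=\langle g,\Sigma_yh\rangle,\qquad \|h\|_y^2=\langle h,h\rangle_y .$$
Thus $\langle g,h\rangle_y$ is the covariance of $X_g$ and $X_h$ in class $y$.

The mutual entropy of $Y$ and a random variable $Z$ is
$$\mathcal I(Z;Y)=H\big(\mathcal P(Y=0)\big)-\mathbb E\,H\big(\mathcal P(Y=0\mid Z)\big),\tag{1}$$
where $H(p)=-p\log p-(1-p)\log(1-p)$ is strictly concave.

Fix a signal $x$ and a subspace $\mathcal V$. To *observe* $\mathcal V$ is to condition on $X_v=\langle x,v\rangle$ for all $v\in\mathcal V$. Conditional laws are computed from the Gaussian densities, so they are defined for every $x$. Under this conditioning, let $p_{\mathcal V}\in(0,1)$ be the probability of class $0$, and let the *gain* $G_{\mathcal V}(g)$ be the mutual entropy of $X_g$ and $Y$.

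A *dictionary* $\mathcal D$ is a spanning set of unit vectors. Given maps $x\mapsto g_m(x)\in\mathcal D$, $1\le m\le N$, put
$$\mathcal V_m(x)=\operatorname{span}\{g_1(x),\dots,g_m(x)\},\qquad \mathcal V_0(x)=\{0\}.$$
As in [Gri00], the maps form an *adaptive feature sequence* (AFS) if $g_m(x)$ maximizes $G_{\mathcal V_{m-1}(x)}$ over $\mathcal D$ for all $x$ and $m$.

## III. Adaptive Features for Two Gaussian Classes

We begin with equal covariances.

**Theorem 1.** *Let $\Sigma_0=\Sigma_1=\Sigma$ and $\mu_0\ne\mu_1$, and let $\mathcal D$ be arbitrary. Denote by $R_{m-1}$ the projector onto the orthogonal complement of $\mathcal V_{m-1}(x)$, orthogonality being taken for $\langle\cdot,\cdot\rangle_0$. Then $\{g_m\}$ is an AFS exactly when each $g_m(x)$ maximizes over $\mathcal D$ the quantity*
$$\frac{\big|\langle\Sigma^{-1}(\mu_1-\mu_0),\,R_{m-1}g\rangle_0\big|}{\|R_{m-1}g\|_0},\tag{2}$$
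*read as $0$ if $R_{m-1}g=0$.*

The observed values do not enter (2), so the features can be chosen in advance. For equal means we need two definitions.

**Definition 1.** For $\eta\in\mathbb R$, $\lambda>0$ and $0<p<1$, let $\mathcal I(\eta,\lambda,p)$ be the value of $\mathcal I(Z;Y)$ when class $0$ has probability $p$, and $Z$ has law $\mathcal N(0,1)$ in class $0$ and $\mathcal N(\eta,\lambda)$ in class $1$.

The operator $A=\Sigma_0^{-1}\Sigma_1$ satisfies
$$\langle g,Ah\rangle_0=\langle g,h\rangle_1.\tag{3}$$
It is therefore self-adjoint and positive definite for $\langle\cdot,\cdot\rangle_0$. Let $\{u_k\}_{k=1}^N$ be any basis of unit eigenvectors of $A$, with eigenvalues $\lambda_k$. The number of indices with $\lambda_k\neq1$ is $r=\operatorname{rank}(\Sigma_1-\Sigma_0)$.

**Definition 2.** A *greedy schedule* at $x$ is a permutation $k_1(x),\dots,k_N(x)$ of $1,\dots,N$ in which each $k_m(x)$ maximizes $\mathcal I(0,\lambda_k,p_{m-1}(x))$ among the indices $k$ not yet used. Here $p_{m-1}(x)$ is the probability of class $0$ after observing the span of $u_{k_1(x)},\dots,u_{k_{m-1}(x)}$.

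Greedy schedules exist, since each step maximizes over a finite set. The main result is the following.

**Theorem 2.** *Let $\mu_0=\mu_1$ and $\Sigma_0\ne\Sigma_1$, and let $\mathcal D$ be the unit sphere. Consider the relation*
$$\mathcal V_m(x)=\operatorname{span}\{u_{k_1(x)},\dots,u_{k_m(x)}\}.\tag{4}$$

*(a) If at every $x$ some greedy schedule satisfies (4) for $1\le m\le N$, then $\{g_m\}$ is an AFS.*

*(b) Conversely, let $\{g_m\}$ be an AFS and fix $x$. After a possible change of the basis inside the eigenspaces of multiple eigenvalues, some greedy schedule satisfies (4) for every $m$ such that $g_1(x),\dots,g_m(x)$ are linearly independent.*

*(c) In an AFS, the first $r$ vectors are always linearly independent, and after $r$ steps all gains are zero.*

*Remark 1 (the original wording).* Theorem 2 of [Gri00] asserts that, for a prescribed basis, a single adaptive permutation makes (4) necessary and sufficient. This requires that all AFS generate the same subspaces. Whenever they do, the assertion follows from (a), using any one greedy schedule at each $x$.

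Otherwise the assertion needs a rule for breaking ties. For instance, if $\Sigma_1=2\Sigma_0$, every basis of unit vectors is an AFS. One suitable rule is to take $\mathcal V_m=\mathcal V_{m-1}+\mathbb Ru_k$, with $k$ the least maximizing index in Definition 2. By (a) this choice is always optimal, and with it the original wording holds without exception. Parts (b) and (c) describe the outcome of every other rule.

*Remark 2 (other criteria).* The proofs of both theorems remain valid if $H$ in (1) is replaced by any continuous strictly concave function on $[0,1]$. Examples are the Gini index $p(1-p)$ and the function $\sqrt{p(1-p)}$, which gives the Hellinger criterion.

The next two lemmas recover the description of the schedule in [Gri00, Lemmas 1–3]. The second is needed only in Section IV.

**Lemma 1.** *A greedy schedule always takes the largest or the smallest unused eigenvalue. It takes the largest if all unused eigenvalues are at least $1$, and the smallest if all are at most $1$.*

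**Lemma 2.** *We have $\mathcal I(0,\lambda,p)=\mathcal I(0,1/\lambda,1-p)$ and*
$$\lim_{p\to1}\frac{\mathcal I(0,\lambda,p)}{1-p}=\frac{\lambda-1-\log\lambda}{2}.$$

## IV. An Example

Take $N=3$, zero means, $\Sigma_0=\mathrm{Id}$ and $\Sigma_1=\operatorname{diag}(3,2,1/2)$, and let $\{u_k\}$ be the canonical basis. Since $1-\log2>\log2-1/2$, Lemma 2 gives an $\varepsilon>0$ such that
$$\mathcal I(0,2,p)>\mathcal I(0,1/2,p)\quad\text{for }p>1-\varepsilon,$$
with the opposite strict inequality for $p<\varepsilon$.

Choose $p_0>1-\varepsilon$. Then $1/2$ is not the first eigenvalue selected, so $k_1=1$ by Lemma 1. Bayes' rule gives
$$\frac{p_1(x)}{1-p_1(x)}=\frac{p_0}{1-p_0}\,\sqrt3\,e^{-x_1^2/3}.$$
For small $|x_1|$ we get $p_1(x)>p_0$, hence $k_2(x)=2$. For large $|x_1|$ we get $p_1(x)<\varepsilon$, hence $k_2(x)=3$. Both events have positive probability. The eigenvalues are simple and $r=3$, so by Theorem 2 the plane $\mathcal V_2(x)$ depends on $x$ in every AFS.

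In both cases the second test is made where the likelier class has less variance than the other class. This is the preference for weak components found in [Gri00].

## V. Conclusion

The two characterizations have a common cause. Once the observed part is removed and the scale is normalized, a feature with a smaller mean shift, or with a variance ratio moved towards $1$, has the law of a noisy copy of another feature. With equal covariances this comparison ranks all features, whatever the posterior, and active testing is passive. With equal means it leaves only the two ends of the remaining spectrum, and the posterior chooses between them.

## Appendix

### I. Effect of noise on the mutual entropy

**Lemma 3.** *If $(\eta,\lambda)\ne(0,1)$ and $0\le t<1$, then*
$$\mathcal I\big(t\eta,\;1+t^2(\lambda-1),\;p\big)<\mathcal I(\eta,\lambda,p).$$

*Proof.* Take $(Z,Y)$ as in Definition 1, and $W\sim\mathcal N(0,1)$ independent of $(Z,Y)$. The variable $Z'=tZ+\sqrt{1-t^2}\,W$ has law $\mathcal N(0,1)$ in class $0$ and $\mathcal N(t\eta,1+t^2(\lambda-1))$ in class $1$. So we must show that $\mathcal I(Z';Y)<\mathcal I(Z;Y)$.

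The function $\pi(z)=\mathcal P(Y=0\mid Z=z)$ is continuous, and it is not constant because the two class densities differ. The independence of $W$ gives $\mathcal P(Y=0\mid Z')=\mathbb E[\pi(Z)\mid Z']$. The pair $(Z,Z')$ has a positive density on $\mathbb R^2$, so $\pi(Z)$ is not almost surely constant given any value of $Z'$. Jensen's inequality is therefore strict:
$$\mathbb E\,H\big(\mathbb E[\pi(Z)\mid Z']\big)>\mathbb E\,H\big(\pi(Z)\big).$$
By (1), this is the claim. □

Clearly $\mathcal I(0,1,p)=0$, and changing $Z$ to $-Z$ shows that $\mathcal I$ is even in $\eta$. Taking $\lambda=1$ and then $\eta=0$ in Lemma 3, we obtain:

- **(M1)** $\mathcal I(\eta,1,p)$ is a strictly increasing function of $|\eta|$.
- **(M2)** $\mathcal I(0,\lambda,p)$ is strictly decreasing for $\lambda\in(0,1]$ and strictly increasing for $\lambda\in[1,\infty)$.

### II. Conditioning on the observed features

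**Lemma 4.** *Let $g=v+h$, where $v\in\mathcal V$ and $h$ is orthogonal to $\mathcal V$ for both $\langle\cdot,\cdot\rangle_0$ and $\langle\cdot,\cdot\rangle_1$. Then $G_{\mathcal V}(g)=0$ if $h=0$, and otherwise*
$$G_{\mathcal V}(g)=\mathcal I\left(\frac{\langle\mu_1-\mu_0,h\rangle}{\|h\|_0},\ \frac{\|h\|_1^2}{\|h\|_0^2},\ p_{\mathcal V}\right).$$

*Proof.* Observing $\mathcal V$ fixes $X_v$, so we may replace $X_g$ by $X_h$. This settles the case $h=0$. In each class, $X_h$ and the observed variables are jointly Gaussian and uncorrelated, hence independent. The observation thus leaves the two class laws of $X_h$ unchanged and only replaces $p_0$ by $p_{\mathcal V}$. Apply Definition 1 to $Z=(X_h-\langle\mu_0,h\rangle)/\|h\|_0$. □

### III. Proof of Theorem 1

The two inner products coincide, so Lemma 4 applies with $\mathcal V=\mathcal V_{m-1}(x)$ and $h=R_{m-1}g$. It gives $G_{\mathcal V}(g)=\mathcal I(\eta,1,p_{\mathcal V})$, where $|\eta|$ is the quantity (2). By (M1), the gain and (2) have the same maximizers. □

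### IV. Proof of Theorem 2 and Lemma 1

Fix $x$. Let $\mathcal V\ne\mathbb R^N$ be spanned by eigenvectors of $A$, the case $\mathcal V=\{0\}$ included, and let $\mathcal V^\perp$ be its orthogonal complement for $\langle\cdot,\cdot\rangle_0$. Both spaces are invariant under $A$. By (3), they are also orthogonal for $\langle\cdot,\cdot\rangle_1$.

The eigenvalues of $A$ on $\mathcal V^\perp$ are those that remain, with multiplicity, once the eigenvalues on $\mathcal V$ are removed. Let $\underline\lambda$ and $\overline\lambda$ be the smallest and the largest. Call a remaining eigenvalue *best* if it maximizes $j(\lambda)=\mathcal I(0,\lambda,p_{\mathcal V})$ among the remaining ones.

By (M2), any $\lambda\in(\underline\lambda,\overline\lambda)$ satisfies $j(\lambda)<j(\overline\lambda)$ if $\lambda\ge1$, and $j(\lambda)<j(\underline\lambda)$ if $\lambda\le1$. Hence the maximizers of $j$ on $[\underline\lambda,\overline\lambda]$ are endpoints, and they are exactly the best eigenvalues. Together with (M2), this proves Lemma 1.

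**Claim.** *A unit vector $g\notin\mathcal V$ maximizes $G_{\mathcal V}$ if and only if $\mathcal V+\mathbb Rg=\mathcal V+\mathbb Ru$ for some eigenvector $u$ with a best eigenvalue.*

Vectors of $\mathcal V$ have gain $0$. For $g\notin\mathcal V$, let $h\neq0$ be its projection onto $\mathcal V^\perp$ along $\mathcal V$. Lemma 4 and (3) give
$$G_{\mathcal V}(g)=j(\rho),\qquad \rho=\frac{\langle h,Ah\rangle_0}{\langle h,h\rangle_0}.$$
Expanding $h$ in an orthonormal eigenbasis of $\mathcal V^\perp$ shows that $\rho$ is a weighted mean of the remaining eigenvalues. So $\rho$ lies in $[\underline\lambda,\overline\lambda]$, and it equals an endpoint exactly when $h$ is an eigenvector for that endpoint. Thus $g$ is a maximizer exactly when $h$ is an eigenvector with a best eigenvalue.

In that case, take $u=h$. Conversely, if $u$ is as in the Claim, then $h$ is a nonzero multiple of the projection of $u$. The projection commutes with $A$, so $h$ is an eigenvector with the same eigenvalue as $u$. This proves the Claim.

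*(a)* Apply the Claim with $\mathcal V=\mathcal V_{m-1}(x)$, $g=g_m(x)$ and $u=u_{k_m(x)}$.

*(b)* By induction from $\mathcal V_0=\{0\}$, as long as the $g_m(x)$ are independent, the Claim shows that $\mathcal V_m(x)$ is obtained from $\mathcal V_{m-1}(x)$ by adding a unit eigenvector with a best eigenvalue. Complete these eigenvectors to a basis of unit eigenvectors, and order the added ones greedily. This gives a greedy schedule satisfying (4). Up to order and signs, the new basis can differ from $\{u_k\}$ only inside the eigenspaces of multiple eigenvalues.

*(c)* While an eigenvalue other than $1$ remains, the maximal gain is positive by (M2). Then no vector of $\mathcal V$ is a maximizer, and $1$ is not a best eigenvalue. The induction in (b) therefore runs for at least $r$ steps, which use the $r$ eigenvalues other than $1$. Afterwards $\mathcal V_m(x)$ is the sum of $\mathcal V_r(x)$ and a subspace of $\ker(A-\mathrm{Id})$. It is still spanned by eigenvectors and only the eigenvalue $1$ can remain, so every gain is $0$. □

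### V. Proof of Lemma 2

The symmetry follows by exchanging the classes and dividing $Z$ by $\sqrt\lambda$.

Let $f_0,f_1$ be the class densities, $f=pf_0+(1-p)f_1$, and $K(a\|b)=\int a\log(a/b)\ge0$ the Kullback–Leibler divergence. By (1) and Bayes' rule,
$$\mathcal I(0,\lambda,p)=pK(f_0\|f)+(1-p)K(f_1\|f)=(1-p)K(f_1\|f_0)-K(f\|f_0).$$
Hence
$$K(f_1\|f)\le\frac{\mathcal I(0,\lambda,p)}{1-p}\le K(f_1\|f_0)=\frac{\lambda-1-\log\lambda}{2}.$$
As $p\to1$, $f$ tends to $f_0$ pointwise. Fatou's lemma, applied to $f_1\log(f_1/f)-f_1+f\ge0$, gives $\liminf K(f_1\|f)\ge K(f_1\|f_0)$. □

## References

[AS66] S. M. Ali and S. D. Silvey. A general class of coefficients of divergence of one distribution from another. *J. Roy. Statist. Soc. Ser. B*, 28(1):131–142, 1966.

[Bla51] D. Blackwell. Comparison of experiments. In *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability*, pages 93–102, 1951.

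[CK24] B. Chen and J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827, 2024.

[DeG62] M. H. DeGroot. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.*, 33(2):404–419, 1962.

[DYCS12] J. M. Duarte-Carvajalino, G. Yu, L. Carin, and G. Sapiro. Task-driven adaptive statistical compressive sensing of Gaussian mixture models. arXiv:1201.5404, 2012.

[ERC26] A. Enttsel, M. Rousselot, and V. Corlay. Classification-oriented adaptive sensing via posterior sampling. arXiv:2609.21812, 2026.

[GD79] P. K. Goel and M. H. DeGroot. Comparison of experiments and information measures. *Ann. Statist.*, 7(5):1066–1077, 1979.

[GJ96] D. Geman and B. Jedynak. An active testing model for tracking roads in satellite images. *IEEE Trans. Pattern Anal. Mach. Intell.*, 18(1):1–14, 1996.

[Gri00] R. Gribonval. Active testing in a mixture of two Gaussian classes. IMI Preprint 2000:20, University of South Carolina, 2000.

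[Gri05] R. Gribonval. From projection pursuit and CART to adaptive discriminant analysis? *IEEE Trans. Neural Networks*, 16(3):522–532, 2005.

[HT74] O. H. Hansen and E. N. Torgersen. Comparison of linear normal experiments. *Ann. Statist.*, 2(2):367–373, 1974.

[KS67] T. T. Kadota and L. A. Shepp. On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Trans. Inform. Theory*, 13(2):278–284, 1967.

[Kul52] S. Kullback. An application of information theory to multivariate analysis. *Ann. Math. Statist.*, 23(1):88–102, 1952.

[Li99] C. Li. *Classification by Active Testing with Applications to Imaging and Change Detection*. PhD thesis, University of Massachusetts Amherst, 1999.

[NO22] F. Nielsen and K. Okamura. A note on the $f$-divergences between multivariate location-scale families with either prescribed scale matrices or location parameters. arXiv:2204.10952, 2022.
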